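# Trace-Normalized Maximum Likelihood Estimates for SIRV Covariance Matrix: NP-Hardness for Non-Constant Textures with Power Decay

Claude

*Autonomous unpublished manuscript*

***Abstract*—The covariance matrix $M$ of a Spherically Invariant Random Vector (SIRV) in $\mathbb C^m$ is usually normalized by $\mathrm{Tr}(M)=m$. Under a log-concavity hypothesis on the texture, Chitour and Pascal proved that the normalized fixed point equation has a unique solution, which iteration reaches from any starting point. In general, this solution does not maximize the likelihood among matrices of trace $m$. This paper studies the true maximizer. We fix any non-constant texture law which, near zero and near infinity, has a density decaying at least like a power. This covers Student, log-normal texture and contaminated Gaussian noise, and the K-distribution with shape larger than one. First, given $K$ observations, it is NP-hard to come within $K^{1-\delta}$ of the maximal log-likelihood, for any fixed $\delta>0$, or to find a maximizer with a trace-norm error of five percent. Secondly, the likelihood can have $\exp(K^{c})$ local maxima. These are worst-case results: the dimension grows, and the hard samples have a power far below the nominal one.**

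***Index Terms*—Maximum Likelihood estimate, SIRV model, trace normalization, Fixed Point estimate, NP-hardness, maximum clique.**

## I. Introduction

Adaptive detectors need an estimate of the noise covariance matrix, computed from secondary data. Impulsive noise is commonly modeled as a SIRV, that is, a Gaussian vector multiplied by the square root of a positive random texture. A scale factor can be moved from one term of this product to the other, so the covariance matrix is normalized, most often by its trace.

Gini and Greco [2] enforce the normalization by rescaling the likelihood equation. Chitour and Pascal [1] proved that the rescaled equation has a unique solution, and that the associated algorithm converges, under a hypothesis $(P1)$ on the texture. They refer to this solution as the exact Maximum Likelihood (ML) estimate. However, rescaling an equation is not the same as maximizing under a constraint. One may therefore ask whether the matrix which does maximize the likelihood, among those of trace $m$, is as well behaved as their fixed point.

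The known results suggest that it is. Uniqueness of the unconstrained estimate goes back to work such as [3], and is now understood through geodesic convexity [4]–[6]. That theory covers geodesically convex constraints, such as a prescribed determinant, but not a prescribed trace. Majorization algorithms for constrained robust estimates [7] do not guarantee global optimality. On the negative side, Gaussian models with linear constraints can have several local maxima [8], and NP-hardness is known for the minimum covariance determinant [9] and for mixtures of Gaussians with unknown means [10]. We know of no hardness result for a SIRV likelihood with a fixed texture law and the trace as its only constraint.

We prove such a result for every non-constant texture whose density decays like a power at zero and at infinity. This includes every texture verifying $(P1)$ whose density vanishes at the origin. For these textures the unconstrained problem is geodesically convex, and the normalization alone makes it NP-hard. The fixed point theorems of [1] are not affected.

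The hard problem that we use is classical. The link between cliques and quadratic forms is due to Motzkin and Straus [11], its regularized form to Bomze [12], and its use for polynomials on the sphere to Nesterov [13]. We also use the chirp vectors familiar from mutually unbiased bases [14]. Our contribution is to show that the trace constraint forces any such SIRV likelihood to optimize a prescribed quartic form.

Section II sets up the problem and Section III states the results. Section IV describes the construction and outlines the proof, which is given in Section V. Auxiliary facts are proved in Appendix A.

## II. Problem formulation

A SIRV is a product $\mathbf c=\sqrt\tau\,\mathbf x$, where $\mathbf x$ is a centered circular Gaussian vector of $\mathbb C^m$ with covariance matrix $M$, and $\tau>0$ is independent of $\mathbf x$. The law of $\tau$ is fixed throughout and does not depend on $m$.

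*1) Notations:* We use $\mathcal G$ for the set of $m\times m$ Hermitian positive definite matrices, $|M|$ for the determinant and $\|M\|$ for the Frobenius norm. The canonical basis is $(e_j)$. We set
$$\mathcal N=\{M\in\mathcal G:\ \mathrm{Tr}(M)=m\},\qquad h_m(q)=\mathbb E\big[\tau^{-m}e^{-q/\tau}\big].$$
Up to a constant factor, the likelihood of $\mathbf C=(\mathbf c_1,\dots,\mathbf c_K)$, with $K>m$, is
$$F_{\mathbf C}(M)=|M|^{-K}\prod_{k=1}^K h_m(\mathbf c_k^HM^{-1}\mathbf c_k).$$
An *exact normalized ML estimate* is a maximizer of $F_{\mathbf C}$ over $\mathcal N$. We write $L^*(\mathbf C)=\sup_{\mathcal N}\log F_{\mathbf C}$.

*2) Hypotheses:* The first two are those of [1].

- $(H1)$ Any $m$ of the vectors $\mathbf c_k$ are linearly independent.
- $(P1)$ The texture has a positive $C^1$ density $p_\tau$, and $P(\tau)=\tau p_\tau'(\tau)/p_\tau(\tau)$ is strictly decreasing.
- $(P2)$ The texture is not almost surely constant, and there are $a,b>0$ such that, outside $[1/b,b]$, its law has a density with $p_\tau(\tau)\le b\,e^{-a|\log\tau|}$.

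We may assume $a\le1/8$ and $b\ge2$. Hypothesis $(P2)$ holds for inverse Gamma, log-normal and inverse Gaussian textures, and for Gamma textures of shape larger than one. It also holds for every non-constant texture with compact support in $(0,\infty)$.

Moreover, $(P1)$ and $p_\tau(0^+)=0$ imply $(P2)$. Indeed, $P$ must then take a positive value and, by integrability, a negative one. Integrating the resulting bounds on $P$ gives the two power bounds.

Under $(H1)$, the sets $\{F_{\mathbf C}\ge t\}$, $t>0$, are compact in $\mathcal G$ (Appendix A-A). Hence an exact normalized ML estimate exists.

*3) Relation with the fixed point estimate:* Assume $(H1)$ and $(P1)$. With $c_m=h_{m+1}/h_m$, let
$$f_{\mathbf C}(M)=\frac1K\sum_{k=1}^K c_m(\mathbf c_k^HM^{-1}\mathbf c_k)\,\mathbf c_k\mathbf c_k^H .$$
The unconstrained maximizer $M_f$ is the unique fixed point of $f_{\mathbf C}$. The estimate of [1], [2] is the unique $M_g\in\mathcal N$ such that $f_{\mathbf C}(M_g)=\bar\mu M_g$ for some $\bar\mu>0$. Since
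$$\nabla\log F_{\mathbf C}(M)=KM^{-1}\big(f_{\mathbf C}(M)-M\big)M^{-1},$$
the gradient at $M_g$ is $K(\bar\mu-1)M_g^{-1}$. At a critical point on $\mathcal N$, the gradient is a multiple of the identity. Thus $M_g$ is not even a critical point on $\mathcal N$, unless $M_g=M_f$ or $M_g=I$.

## III. Statement of the main results

For a graph $\mathcal H$ on $\{1,\dots,n\}$, a *maximum clique* is a clique of the largest possible size $\omega$. A sample is *rational* if its entries have rational real and imaginary parts.

**Theorem III.1**
*Assume $(P2)$. There are an integer $n_0$ and a polynomial-time algorithm, both depending only on the texture law, with the following property. Given a graph $\mathcal H$ on a prime number $n\ge n_0$ of vertices, the algorithm returns a rational sample $\mathbf C$ verifying $(H1)$, with $n^{216}\le m\le2n^{216}$ and $K\le m^4$, such that:*

*(a) if $M\in\mathcal N$ and $\log F_{\mathbf C}(M)\ge L^*(\mathbf C)-K/\sqrt m$, there is a maximum clique $S$ of $\mathcal H$ with*
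$$\sum_{i=1}^m\Big|\frac{M_{ii}}m-\frac{\mathbf 1_S(i)}\omega\Big|\le\frac4{n^2};\tag{1}$$

*(b) the restriction of $F_{\mathbf C}$ to $\mathcal N$ has at least as many local maxima as $\mathcal H$ has maximum cliques;*

*(c) Items (a) and (b) remain true if all the observations are repeated the same number of times and each copy of $\mathbf c_k$ is moved by at most $m^{-3}\|\mathbf c_k\|$, provided that the new sample verifies $(H1)$.*

We have made no attempt to reduce the exponents.

**Corollary III.2**
*Assume $(P2)$, which holds in particular under $(P1)$ when $p_\tau(0^+)=0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm performs either of the following tasks on all rational samples verifying $(H1)$:*

*(a) for a fixed $\delta>0$, return $M\in\mathcal N$ with $\log F_{\mathbf C}(M)\ge L^*(\mathbf C)-K^{1-\delta}$;*

*(b) return a Hermitian matrix within $m/20$, in trace norm, of an exact normalized ML estimate.*

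*Moreover, for an absolute constant $c>0$, there are arbitrarily large samples verifying $(H1)$ for which $F_{\mathbf C}$ has at least $\exp(K^c)$ local maxima on $\mathcal N$.*

**Remark III.1**
Under $(P1)$, the function $qc_m(q)$ is strictly increasing [1, Proposition IV.1], so $-\log F_{\mathbf C}$ is strictly geodesically convex [5], [6]. The set $\{\mathrm{Tr}(M)\le m\}$ is geodesically convex. If $\mathrm{Tr}(M_f)\ge m$, the unique optimum over this set lies on $\mathcal N$, and the exact estimate is unique. The difficulty lies on the other side, where the data are too weak to account for the prescribed trace.

**Remark III.2**
Our mechanism is absent for a constant texture. Von Neumann's trace inequality then reduces the problem to minimizing $\sum_i(\log\mu_i+s_i/\mu_i)$ subject to $\sum_i\mu_i=m$, where the $s_i$ are proportional to the sample eigenvalues. The $i$th term is strictly concave for $\mu_i>2s_i$, so at most one optimal $\mu_i$ lies in that range. Once its index and value are fixed, what remains is a convex program.

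## IV. Proofs outline

When the data are weak, the cheapest way to reach the prescribed trace is to inflate a single eigenvalue. Most of our observations are nearly isotropic, and are indifferent to the corresponding eigenvector $v$. A small group of *probes* selects $v$. Their leading contribution depending on $v$ is quadratic, and we arrange that it has no preference within a given $n$-dimensional subspace. The next contribution is quartic, and its coefficient is bounded away from zero because the noise is not Gaussian.

Unless stated otherwise, $C$ denotes positive constants which depend only on the texture law, and $n$ is large enough.

### A. The loss function

For $x>0$, define
$$\Pi(x)=\frac{(mx)^{m-1}h_m(mx)}{\Gamma(m-1)},\qquad \psi(x)=\log\frac{\sup\Pi}{\Pi(x)},\qquad \rho(x)=\frac{(m-1)\log x+\psi(x)}m .$$
Then $m\rho(x)=-\log h_m(mx)$ up to an additive constant. The function $\Pi$ is a smoothed version of the texture density.

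**Proposition IV.1**
*Assume $(P2)$. For all large $m$:*

*(i) $\psi\ge0$, $\psi$ vanishes somewhere, and $\psi(x)\ge a|\log x|-C$;*

*(ii) $\rho$ is smooth, increasing and concave, and $\rho$, $\rho'$ are bounded on each compact subset of $(0,\infty)$, uniformly in $m$;*

*(iii) there are $\xi_1<\xi_2$, independent of $m$, with $\rho'(\xi_1)-\rho'(\xi_2)\ge1/C$.*

### B. The quartic form

For an odd prime $d$, the *chirps* of $\mathbb C^d$ are the $d^2$ unit vectors
$$\gamma=d^{-1/2}\big(e^{2\pi\mathrm i(\alpha j^2+\beta j)/d}\big)_{j=1}^d,\qquad \alpha,\beta\in\mathbb Z/d\mathbb Z.$$
For $j\ne l$, the pairs $(l^2-j^2,\,l-j)$ are non-zero and pairwise distinct modulo $d$. By orthogonality of characters, for a Hermitian matrix $Y$ and a uniformly chosen chirp,
$$\text{mean}(\gamma^HY\gamma)=\frac{\mathrm{Tr}(Y)}d,\qquad \text{variance}(\gamma^HY\gamma)=\frac1{d^2}\sum_{j\ne l}|Y_{jl}|^2\le\frac{\|Y-I\|^2}{d^2}.\tag{2}$$

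Given $\mathcal H$, let $Z$ be the list of vectors of $\mathbb C^n$ made of:

- $n-2$ copies of each chirp;
- for each edge $\{i,j\}$, the four vectors $(e_i+\zeta e_j)/\sqrt2$ with $\zeta^4=1$;
- for each non-edge $\{i,j\}$, four copies of $e_i/\sqrt2$ and four copies of $e_j/\sqrt2$.

Its length satisfies $|Z|\le2n^3$. We identify $\mathbb C^n$ with the first $n$ coordinates of $\mathbb C^m$. Set
$$Q(v)=\sum_{z\in Z}|v^Hz|^4,\qquad Q^*=2n-2-\frac1\omega,\qquad w_S=\frac{\mathbf 1_S}{\sqrt\omega}.$$

**Proposition IV.2**
*Let $v\in\mathbb C^m$ be a unit vector.*

*(i) One has $\sum_{z\in Z}|v^Hz|^2\le n^2-2$ and $Q(v)\le Q^*$. Both are equalities if $v=w_S$ with $S$ a maximum clique.*

*(ii) If $Q(v)\ge Q^*-n^{-12}$, there is a maximum clique $S$ with $\sum_{i=1}^m\big||v_i|^2-\mathbf 1_S(i)/\omega\big|\le3/n^2$.*

### C. The sample

Let $\eta=n^{-9}$, let $m$ be a prime in $[\eta^{-24},2\eta^{-24}]$, and set
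$$T=m^{2\ell},\qquad \ell=\lceil2/a\rceil+2.$$
Let $R\ge2$ be an integer, which will depend only on the texture. Let $\chi$ be the probability density proportional to $[(r-1/R)(R-r)]^4$ on $[1/R,R]$. Extended by zero, it is of class $C^3$. Let $r_1,\dots,r_m$ be its quantiles of orders $1/m,2/m,\dots,1$.

There are two families of *nominal vectors*.

- The *probes* are the $K_p=|Z|(m-n)m$ vectors
$$\sqrt{r_l}\Big(\eta z+\sqrt{1-\eta^2\|z\|^2}\;e_j\Big),\qquad z\in Z,\quad n<j\le m,\quad 1\le l\le m.$$
- The *bulk* consists of $\lceil K_p/(m\eta^6)\rceil$ copies of each chirp of $\mathbb C^m$.

The total number of vectors is at most $m^4$. The proportion of probes is $\epsilon/m$, where $\eta^6/2\le\epsilon\le\eta^6$.

A sample is *admissible* if it has the form $\mathbf c_k=mT^{-1/2}u_k$, where the $u_k$ are obtained by repeating all the nominal vectors equally often and moving each copy by at most $m^{-2}$.

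From now on we multiply the matrices of $\mathcal N$ by $T/m$, so that $\mathrm{Tr}(M)=T$. Up to an additive constant, $-K^{-1}\log F_{\mathbf C}$ becomes
$$\mathcal E(M)=\log|M|+m\,\langle\rho(x_k)\rangle,\qquad x_k=u_k^HM^{-1}u_k.$$
Here $\langle\cdot\rangle$ is the average over the sample. We write $\langle\cdot\rangle_b$ and $\langle\cdot\rangle_p$ for the averages over the bulk and over the probes, and $\mathcal E^*$ for the infimum of $\mathcal E$ over matrices of trace $T$.

**Proposition IV.3**
*Assume $(P2)$. There is a choice of $R$ for which the following holds for large $n$ and every admissible sample. Let $\mathrm{Tr}(M)=T$ and $\mathcal E(M)\le\mathcal E^*+1$. Let $\mu$ be the largest eigenvalue of $M$ and $v$ a corresponding unit eigenvector. Then $\mu\ge T(1-m^{-2})$. Moreover, for each maximum clique $S$, there is a matrix $M_S\in\mathcal G$ of trace $T$, with leading eigenvector $w_S$, such that*
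$$\mathcal E(M_S)+\frac{\eta^{10}}{Cn^3}\big(Q^*-Q(v)\big)\le\mathcal E(M)+C\eta^{12}.\tag{3}$$

Theorem III.1 follows by combining Propositions IV.2 and IV.3.

## V. Proof of Theorem III.1

Until $R$ is chosen, constants which depend on it are written $C_R$, and $n$ is large in terms of $R$.

Let $M\in\mathcal G$ have trace $T$, largest eigenvalue $\mu\in[T/m,T]$ and leading unit eigenvector $v$. Let $\lambda$ be the geometric mean of the other $m-1$ eigenvalues of $M^{-1}$, so that $\mu^{-1}\le\lambda$. We can write
$$M^{-1}=\mu^{-1}vv^H+\lambda Y,\qquad Y=e^X-vv^H,$$
where $X$ is Hermitian, $Xv=0$ and $\mathrm{Tr}(X)=0$. Put
$$y_k=u_k^HYu_k,\qquad t_k=(m-1)\log\frac{x_k}\lambda+\psi(x_k)=m\rho(x_k)-(m-1)\log\lambda.$$
Since $\log|M|=\log\mu-(m-1)\log\lambda$,
$$\mathcal E(M)=\log\mu+\Big(1-\frac\epsilon m\Big)\langle t_k\rangle_b+\frac\epsilon m\langle t_k\rangle_p .\tag{4}$$

Call a bulk vector *exceptional* if its chirp satisfies $|v^H\gamma|^2>1/2$. By (2), $\sum_\gamma|v^H\gamma|^4\le2$, so these vectors form a proportion at most $8/m^2$ of the bulk. Call a probe *exceptional* if its index $j$ satisfies $|v_j|>1/2$. These form a proportion at most $4/m$ of the probes.

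All the other vectors are *regular*. They satisfy $|v^Hu_k|^2\le\frac23\|u_k\|^2$, and therefore
$$\tfrac13e^{-\|X\|}\|u_k\|^2\le y_k\le\frac{x_k}\lambda\le e^{\|X\|}\|u_k\|^2 .\tag{5}$$
For every vector, exceptional or not,
$$x_k\ge\|u_k\|^2/T.\tag{6}$$

We first bound the contribution of the bulk, for all matrices at once.

**Lemma V.1**
*For every $M\in\mathcal G$ of trace $T$,*
$$\langle t_k\rangle_b\ge-1+\tfrac14\min(\|X\|,\|X\|^2)+\langle\psi(x_k)\rangle_b-\frac Cm\big(\log T+|\log\lambda|\big).\tag{7}$$

*Proof of Lemma V.1:* Keep $v$ fixed, and let $\Theta(X)=(m-1)\langle\mathbf 1_{\{k\text{ regular}\}}\log y_k\rangle_b$.

Suppose first that $\|X\|\le1$. The number $D=\mathrm{Tr}(e^X-I-X)$ lies between $\|X\|^2/3$ and $\|X\|^2$. Put $\bar y=\mathrm{Tr}(Y)/m=1+(D-1)/m$. Since $\|Y-I\|\le C$, (2) and admissibility give
$$\langle y_k-\bar y\rangle_b=O(m^{-2}),\qquad\langle(y_k-\bar y)^2\rangle_b=O(m^{-2}).\tag{8}$$
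By (5), the regular $y_k$ lie in a fixed compact subset of $(0,\infty)$. For them,
$$\log y_k=\log\bar y+\frac{y_k-\bar y}{\bar y}+O\big((y_k-\bar y)^2\big).$$
The exceptional $y_k$ are bounded and have proportion $O(m^{-2})$, so omitting them does not affect (8). Hence
$$\Theta(X)=(m-1)\log\bar y+O(1/m)=-1+D+O(1/m).$$

Suppose now that $\|X\|>1$. Along the ray $s\mapsto sX$, each regular $y_k$ is a non-zero sum of exponentials of $s$ with non-negative coefficients. Thus $\Theta$ is convex along this ray, and
$$\Theta(X)\ge\Theta(0)+\|X\|\big(\Theta(X/\|X\|)-\Theta(0)\big)\ge-1-\frac Cm+\frac{\|X\|}4 .$$

To conclude, use $x_k/\lambda\ge y_k$ for the regular vectors and (6) for the exceptional ones. ∎

We next construct matrices for which (7) is nearly an equality. For $\xi>0$ and a unit vector $w$, set
$$\varphi_\xi(y)=\int\chi(r)\rho(\xi ry)\,dr,\qquad\Phi_\xi(w)=\frac1{|Z|}\sum_{z\in Z}\varphi_\xi\big(1-\eta^2|w^Hz|^2\big).$$
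Replacing $\chi$ by the uniform law on $r_1,\dots,r_m$ changes the mean of a 1-Lipschitz function by at most $R/m$.

**Lemma V.2**
*Let $J$ be a fixed compact subset of $(0,\infty)$. For $\xi\in J$ and every unit vector $w\in\mathbb C^n$, there is a matrix $M(w,\xi)\in\mathcal G$ of trace $T$, with leading eigenvector $w$, such that*
$$\mathcal E(M(w,\xi))\le\log T-1+\psi(\xi)+\epsilon\big(\Phi_\xi(w)-\log\xi\big)+\frac{C_{R,J}}m .\tag{9}$$

*Proof of Lemma V.2:* Take $v=w$, $X=0$, $\lambda\in[\xi/2,2\xi]$ and $\mu=T-(m-1)/\lambda$. By (2), $\langle x_k\rangle_b=\lambda(1-1/m)+O(m^{-2})$. By continuity, we can choose $\lambda$ so that $\langle x_k\rangle_b=\xi$. Jensen's inequality for the concave function $\rho$ gives
$$\langle t_k\rangle_b\le m\rho(\xi)-(m-1)\log\lambda=(m-1)\log\frac\xi\lambda+\psi(\xi)=-1+\psi(\xi)+O(1/m).$$
For a probe, $w_j=0$, so $x_k=\lambda r_l(1-\eta^2|w^Hz|^2)+O(m^{-2})$. By Proposition IV.1(ii),
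$$\frac1m\langle t_k\rangle_p=\Phi_\xi(w)-\log\xi+O(1/m).$$
Insert these estimates in (4), and use $\mu\le T$ and $\psi\ge0$. ∎

**Lemma V.3**
*There is a constant $C_0$, independent of $R$, such that $\mathcal E(M)\le\mathcal E^*+1$ implies*
$$\mathcal E(M)\le\log T+1,\qquad\mu\ge T(1-m^{-2}),\qquad\|X\|+|\log\lambda|\le C_0 .$$

*Proof of Lemma V.3:* By Proposition IV.1(i), $\psi$ has a zero $\xi$ with $|\log\xi|\le C$. For this $\xi$, (9) gives $\mathcal E^*\le\log T-1+C_R(\epsilon+1/m)\le\log T$. This proves the first claim.

At least half of the bulk is regular. By (5) and Proposition IV.1(i),
$$\langle\psi(x_k)\rangle_b\ge\frac a2\big(|\log\lambda|-\|X\|\big)-C.$$
For the probes, (5), (6) and $\psi\ge0$ give
$$\frac1m\langle t_k\rangle_p\ge-\|X\|-C_R-\frac Cm\big(\log T+|\log\lambda|\big).$$
We combine these bounds with (4) and (7). Since $a\le1/8$ and $\epsilon C_R\le1$ for large $n$,
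$$\mathcal E(M)\ge\log\mu+\frac18\|X\|+\frac a4|\log\lambda|-C,\tag{10}$$
where $C$ does not depend on $R$.

Using only $\mu\ge T/m$, we obtain $\|X\|+|\log\lambda|\le(4/a)(\log m+C)$. Every eigenvalue of $M$ other than $\mu$ is at most $e^{\|X\|}/\lambda\le Cm^{4/a}$. As $T\ge m^{4/a+4}$, the second claim follows. Inserting it in (10) gives the third. ∎

We now fix $R$ so large that
$$[\xi_1/\xi,\ \xi_2/\xi]\subset[2/R,\ R/2]\quad\text{whenever }|\log\xi|\le C_0+1.\tag{11}$$
From here on, all constants depend only on the texture law.

*Proof of Proposition IV.3:* The bound on $\mu$ is part of Lemma V.3. We prove (3) in three steps.

*Step 1: the bulk.* Since $\|X\|\le C_0$, the estimates (8) still hold, with $\bar y=1+O(1/m)$. Also $x_k/\lambda=y_k+O(1/T)$. By Chebyshev's inequality, all but a proportion $C/m$ of the bulk satisfies $|x_k/\lambda-1|\le m^{-1/2}$.

Let $\xi$ minimize $\psi$ on the interval $|x/\lambda-1|\le m^{-1/2}$. Then $|\log\xi|\le C_0+1$ and $\langle\psi(x_k)\rangle_b\ge(1-C/m)\psi(\xi)$. Lemma V.1 gives
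$$\langle t_k\rangle_b\ge-1+\frac{\|X\|^2}C+\Big(1-\frac Cm\Big)\psi(\xi)-Cm^{-1/2}.\tag{12}$$

*Step 2: the probes.* For a regular probe, $x_k$ stays in a fixed compact subset of $(0,\infty)$, on which $\rho$ is uniformly Lipschitz. Moreover,
$$x_k=\xi r_l\big(1-\eta^2|v^Hz|^2\big)+O\big(\|X\|+|v_j|+m^{-1/2}\big).$$
The mean of $|v_j|$ over $j>n$ is at most $(m-n)^{-1/2}$. For the exceptional probes, whose proportion is at most $4/m$, (6) gives $\rho(x_k)\ge-\log T-C$. Therefore
$$\frac1m\langle t_k\rangle_p\ge\Phi_\xi(v)-\log\xi-C\|X\|-Cm^{-1/2}.\tag{13}$$

Insert (12) and (13) in (4). Since $\mathcal E(M)\le\log T+1$, we first get $\psi(\xi)\le C$. The factors $1-O(1/m)$ in front of $\psi(\xi)$ can then be absorbed in the error. Next, $\|X\|^2/C-C\epsilon\|X\|\ge-O(\epsilon^2)$, and both $\epsilon^2$ and $m^{-1/2}$ are at most $\eta^{12}$. Hence
$$\mathcal E(M)\ge\log T-1+\psi(\xi)+\epsilon\big(\Phi_\xi(v)-\log\xi\big)-C\eta^{12}.$$
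Let $M_S=M(w_S,\xi)$. Comparing with (9), we find
$$\mathcal E(M_S)+\epsilon\big(\Phi_\xi(v)-\Phi_\xi(w_S)\big)\le\mathcal E(M)+C\eta^{12}.\tag{14}$$

*Step 3: the quartic term.* Write $\varphi_\xi(y)=y^{-1}\int\chi(s/y)\rho(\xi s)\,ds$. Since $\chi$ is $C^3$ with compact support and $\rho$ is locally bounded, $\varphi_\xi'''$ is bounded on $[1/2,1]$, uniformly in $m$. Thus
$$\varphi_\xi(1-s)=\varphi_\xi(1)-\alpha s-\beta s^2+O(s^3),\qquad0\le s\le\eta^2.$$
Here $\alpha\ge0$, because $\rho$ is increasing. By concavity of $\rho$, (11) and Proposition IV.1(iii),
$$2\beta=-\int\chi(r)\,\xi^2r^2\rho''(\xi r)\,dr\ge\frac{\rho'(\xi_1)-\rho'(\xi_2)}C,$$
so $\beta\ge1/C$. Proposition IV.2(i) now gives
$$\Phi_\xi(v)-\Phi_\xi(w_S)\ge\frac{\beta\eta^4}{|Z|}\big(Q^*-Q(v)\big)-C\eta^6 .$$
Together with (14), $|Z|\le2n^3$ and $\eta^6/2\le\epsilon\le\eta^6$, this proves (3). ∎

*Proof of Theorem III.1:* We first produce a rational sample verifying $(H1)$. Approximate each nominal vector within $m^{-2}/4$ by a vector with dyadic entries. Then add $\theta(1,k,\dots,k^{m-1})^\top$ to the $k$th vector.

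Each $m\times m$ minor is a polynomial in $\theta$ whose leading coefficient is a non-zero Vandermonde determinant. Its coefficients have a common, polynomially bounded bit length. By Cauchy's bound, its non-zero roots have modulus at least $2^{-\mathrm{poly}(n)}$. A sufficiently small $\theta=2^{-\mathrm{poly}(n)}$ therefore ensures $(H1)$ and keeps each vector within $m^{-2}/2$ of its nominal value. The factor $mT^{-1/2}$ is rational.

This sample is admissible, and so are the samples in Item (c). It remains to prove (a) and (b) for any admissible sample verifying $(H1)$.

Let $\mathcal S$ be the compact set of matrices of trace $T$ with $\mathcal E(M)\le\mathcal E^*+n\eta^{12}$. As $m^{-1/2}\le\eta^{12}$, it contains the rescaled matrices of Item (a). For $M\in\mathcal S$, (3) and $\mathcal E(M_S)\ge\mathcal E^*$ give
$$Q^*-Q(v)\le Cn^4\eta^2\le n^{-12}.$$
Also $\sum_i\big|M_{ii}/T-|v_i|^2\big|\le2(1-\mu/T)\le2m^{-2}$. Proposition IV.2(ii) then yields (1), which proves (a).

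By (1), the clique attached to $M\in\mathcal S$ is $\{i:M_{ii}/T>1/(2n)\}$, and no diagonal entry is close to this threshold. So $\mathcal S$ splits into disjoint compact pieces $\mathcal S_S$, indexed by the maximum cliques.

Apply (3) to a minimizer of $\mathcal E$. For each maximum clique $S$, it gives
$$\mathcal E(M_S)\le\mathcal E^*+C\eta^{12}<\mathcal E^*+n\eta^{12}.$$
Thus $M_S\in\mathcal S$, and $M_S\in\mathcal S_S$ because its leading eigenvector is $w_S$. A minimizer of $\mathcal E$ on $\mathcal S_S$ satisfies the same strict inequality. It is therefore interior to $\mathcal S_S$ relative to $\{\mathrm{Tr}(M)=T\}$, and is a local minimizer on that set. This proves (b). ∎

*Proof of Corollary III.2:* We use the theorem of Arora and Safra [15]: approximating the size of a maximum clique within any constant factor is NP-hard. Adding isolated vertices, we may assume that $n$ is a large prime.

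For (a), repeat the nominal vectors polynomially many times, until $K^\delta\ge\sqrt m$. Restore $(H1)$ as above. By (1), the diagonal of the output displays a maximum clique.

For (b), let $\widetilde M$ be the output. The trace norm dominates the $\ell^1$ norm of the diagonal. Hence, for some maximum clique $S$,
$$\sum_i\big|\widetilde M_{ii}/m-\mathbf 1_S(i)/\omega\big|\le1/10.$$
The set $U=\{i\le n:\widetilde M_{ii}/m\ge1/(2\omega)\}$ then satisfies $|U\triangle S|\le\omega/5$. While $U$ contains a non-edge, delete both of its ends. Each deletion removes at least one vertex outside $S$ and at most one vertex of $S$. We are left with a clique of size at least $4\omega/5$. Trying every value of $\omega$ gives a constant-factor approximation.

For the last claim, take a complete graph on $n-1$ vertices, remove a perfect matching and add an isolated vertex. This graph has $2^{(n-1)/2}$ maximum cliques, while $K\le16n^{864}$. ∎

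## VI. Conclusion

We have studied the matrix which maximizes the complex SIRV likelihood under the constraint $\mathrm{Tr}(M)=m$. For every texture verifying $(P2)$, it is NP-hard to approximate in the worst case, and the likelihood can have super-polynomially many local maxima. This remains true when $(P1)$ also holds, in which case the fixed point estimate of [1] is unique and is reached by iteration.

Under $(P1)$, two changes of model remove the difficulty. One is to normalize by the determinant, which is a geodesically convex constraint. The other is to treat the scale of the texture as unknown, in which case the ML estimate of the normalized matrix is $mM_f/\mathrm{Tr}(M_f)$.

Our argument does not cover K-distributed noise of shape at most one, because the texture density does not vanish at the origin and Proposition IV.1(i) fails. We do not know the complexity in that case. Nor do we claim hardness for typical samples drawn from a correctly scaled model.

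## Appendix A: Auxiliary results

### A. Compactness of the level sets

Let $q_k=\mathbf c_k^HM^{-1}\mathbf c_k$ and $H_m(q)=q^mh_m(q)$. Let $\Delta>0$ be the smallest squared modulus of an $m\times m$ minor of $\mathbf C$. Hadamard's inequality, applied to the $m$ observations with the smallest $q_k$, gives $\Delta/|M|\le(\prod_kq_k)^{m/K}$. Hence, as in [1], the likelihood is controlled by the functions $H_m$:
$$F_{\mathbf C}(M)\le\Delta^{-K}\prod_kH_m(q_k).$$
The function $H_m$ is bounded and, by dominated convergence, tends to zero at $0$ and at $\infty$. On $\{F_{\mathbf C}\ge t\}$, all the $q_k$ thus stay in a compact subset of $(0,\infty)$. Since the data span $\mathbb C^m$, the matrix $M^{-1}$ is bounded. The definition of $F_{\mathbf C}$ then bounds $|M^{-1}|$ from below, which proves compactness.

### B. Proof of Proposition IV.1

Let $k_m(z)=z^{m-1}e^{-z}/\Gamma(m-1)$. Then $k_m(z)\,dz/z$ is the law of a Gamma variable $G$ of shape $m-1$, and
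$$\Pi(x)=\mathbb E\big[\tau^{-1}k_m(mx/\tau)\big].$$
We split this expectation in two. The part where $\tau\notin[1/b,b]$ is at most
$$b\,\mathbb E\big[e^{-a|\log(mx/G)|}\big]\le Ce^{-a|\log x|},$$
because the moments $\mathbb E[(G/m)^{\pm a}]$ are bounded.

For the other part, Stirling's formula gives $k_m(my)\le C\sqrt m\,(ye^{1-y})^{m-1}$. One has $ye^{1-y}\le1$ for all $y$, and $ye^{1-y}\le e^{-|\log y|/2}$ when $|\log y|\ge2$. It follows that $\sup\Pi\le C\sqrt m$, and that $\Pi(x)\le Ce^{-a|\log x|}$ when $|\log x|\ge C$.

The measure $\Pi(x)\,dx/x$ is the law of $\tau G/m$ weighted by $1/\tau$. As $G/m\to1$ in probability, it gives mass at least $1/C$ to a fixed compact interval. Hence $\sup\Pi\ge1/C$. The supremum is attained, since $\Pi$ is continuous and tends to zero at both ends. This proves (i).

The function $h_m$ is smooth, decreasing and, by Hölder's inequality, log-convex. So $\rho$ is smooth, increasing and concave. Moreover, $h_m(mx)^{1/m}$ is the $L^m$ norm of $\tau^{-1}e^{-x/\tau}$, and converges to its essential supremum. With Stirling's formula and the above bounds on $\sup\Pi$, we obtain
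$$\rho(x)\longrightarrow\rho_\infty(x)=\inf_{t\in\mathrm{supp}(\tau)}\Big(\frac xt+\log t-1\Big)\qquad(m\to\infty).$$
The limit is finite. Pointwise convergence of concave functions then gives the local bounds in (ii).

Finally, $\rho_\infty(x)\ge\log x$, with equality on the support of $\tau$. This support has at least two points, and a line cannot be tangent to the logarithm at two points. So $\rho_\infty$ is not affine. Choose points of differentiability $\xi_1<\xi_2$ with $\rho_\infty'(\xi_1)>\rho_\infty'(\xi_2)$. By concavity, $\rho'$ converges to $\rho_\infty'$ at these points, which proves (iii). ∎

### C. Proof of Proposition IV.2

For $i\le n$, put $s_i=|v_i|^2$, and let $\sigma=\sum_{i\le n}s_i\le1$. The contributions to the two sums are as follows; the first row comes from (2).

| Vectors | Sum of $\lvert v^Hz\rvert^2$ | Sum of $\lvert v^Hz\rvert^4$ |
|---|---|---|
| one copy of all the chirps | $n\sigma$ | $2\sigma^2-\sum_is_i^2$ |
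| an edge $\{i,j\}$ | $2(s_i+s_j)$ | $s_i^2+s_j^2+4s_is_j$ |
| a non-edge $\{i,j\}$ | $2(s_i+s_j)$ | $s_i^2+s_j^2$ |

Let $B$ be the sum of $s_is_j$ over the non-edges. Adding up,
$$\sum_{z\in Z}|v^Hz|^2=(n^2-2)\sigma,\qquad Q(v)=(2n-2)\sigma^2-\sum_is_i^2-4B.$$
The Motzkin–Straus theorem [11] states that the sum of $s_is_j$ over the edges is at most $\frac12(1-1/\omega)\sigma^2$. Equivalently, $\sum_is_i^2+2B\ge\sigma^2/\omega$. Thus $Q(v)\le Q^*\sigma^2-2B$. Evaluating at $w_S$ completes the proof of (i).

Now suppose that $Q(v)\ge Q^*-\delta$, with $\delta=n^{-12}$. The formulas above give
$$1-\sigma\le\delta,\qquad2B\le\delta,\qquad\sum_is_i^2\le\frac1\omega+\delta .$$
Hence $S=\{i\le n:s_i>\sqrt\delta\}$ is a clique, and $\sum_{i\in S}s_i\ge1-2n\sqrt\delta$. It follows that
$$0\le\sum_{i\le n}\Big(s_i-\frac{\mathbf 1_S(i)}{|S|}\Big)^2\le\frac1\omega-\frac1{|S|}+5n^{-5}.$$
If $|S|<\omega$, the right-hand side is at most $-n^{-2}+5n^{-5}<0$. So $|S|=\omega$. By the Cauchy–Schwarz inequality, the first $n$ terms of the sum in (ii) add up to at most $\sqrt5\,n^{-2}$. The remaining terms add up to $1-\sigma\le\delta$. ∎

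## References

[1] Y. Chitour and F. Pascal, "Exact maximum likelihood estimates for SIRV covariance matrix: Existence and algorithm analysis," *IEEE Trans. Signal Process.*, vol. 56, no. 10, pp. 4563–4573, 2008.

[2] F. Gini and M. V. Greco, "Covariance matrix estimation for CFAR detection in correlated heavy tailed clutter," *Signal Processing*, vol. 82, no. 12, pp. 1847–1859, 2002.

[3] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.*, vol. 19, no. 4, pp. 2102–2119, 1991.

[4] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6182–6189, 2012.

[5] S. Sra and R. Hosseini, "Conic geometric optimization on the manifold of positive definite matrices," *SIAM J. Optim.*, vol. 25, no. 1, pp. 713–739, 2015.

[6] L. Dümbgen and D. E. Tyler, "Geodesic convexity and regularized scatter estimators," arXiv:1607.05455, 2016.

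[7] Y. Sun, P. Babu, and D. P. Palomar, "Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions," *IEEE Trans. Signal Process.*, vol. 64, no. 14, pp. 3576–3590, 2016.

[8] B. Sturmfels, S. Timme, and P. Zwiernik, "Estimating linear covariance models with numerical nonlinear algebra," arXiv:1909.00566, 2019.

[9] T. Bernholt and P. Fischer, "The complexity of computing the MCD-estimator," *Theoret. Comput. Sci.*, vol. 326, pp.383–398, 2004.

[10] C. Tosh and S. Dasgupta, "Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard," *J. Mach. Learn. Res.*, vol. 18, 2018.

[11] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, pp. 533–540, 1965.

[12] I. M. Bomze, "Evolution towards the maximum clique," *J. Global Optim.*, vol. 10, pp. 143–164, 1997.

[13] Yu. Nesterov, "Random walk in a simplex and quadratic optimization over convex polytopes," CORE Discussion Paper 2003/71, 2003.

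[14] W. K. Wootters and B. D. Fields, "Optimal state-determination by mutually unbiased measurements," *Ann. Physics*, vol. 191, pp. 363–381, 1989.

[15] S. Arora and S. Safra, "Probabilistic checking of proofs: A new characterization of NP," *J. ACM*, vol. 45, no. 1, pp. 70–122, 1998.
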